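\documentclass[aps,amsmath,amssymb,pre,onecolumn]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PF}{\mathrm{PF}}

\begin{document}

\title{Spurious Crossovers in Detrending Algorithms:\\ Frequency Response Criterion and Optimal Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A crossover in the log-log plot of the Detrending Moving Average (DMA) or of the Detrended Fluctuation Analysis (DFA) is usually read as a change of regime in the signal. We determine when this reading is justified. Crossovers are counted as the convex and concave arcs of a log-log plot, and a method is called faithful if its ensemble-averaged plot never has more of them than the power spectrum. For quadratic, scale-covariant methods in continuous time, faithfulness is equivalent to total positivity of the frequency response. The DMA and the DFA fail at every order: two spectral crossovers can produce arbitrarily many. No method with a finite window, or with tails thinner than every Gaussian, is faithful. The exponentially weighted DMA and the Gaussian-weighted DFA are faithful at every order, the former also in discrete time. Among faithful high-pass methods with given Gaussian tails and given upper limit $M$ of the detectable exponent, the Gaussian-weighted DFA has the lowest cutoff frequency, and its response is the only one that attains it. Finally, a finite window of length $n$ can be made faithful up to $r$ crossovers, and the lowest cutoff frequency compatible with this is of exact order $\sqrt{M(M+r)}/n$.
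\end{abstract}

\maketitle

\section{Introduction}

Measured signals seldom follow one power law at all scales, and much of what is learned from a scaling analysis comes from the places where the slope changes. In physiology, for example, the short- and long-range exponents of the heartbeat are reported separately and interpreted differently \cite{Peng1995}. Such an interpretation assumes that a bend in the fluctuation plot belongs to the signal and was not put there by the algorithm.

The detrended fluctuation analysis (DFA) \cite{Peng1994} and the detrending moving average (DMA) \cite{Alessio2002,Arianos2011} are two standard algorithms for producing these plots. The crossovers caused by trends, and the displacement of a true crossover with the detrending order, have been studied on model signals \cite{Kantelhardt2001,Hu2001,Xu2005,Bashan2008}. Exact relations with the power spectrum and the autocovariance are also available \cite{Kiyono2015,Kiyono2016,Holl2019}. Carbone and Kiyono \cite{CK} computed the frequency response of the higher-order DMA. They noticed that its local slope can oscillate for a power-law spectrum, and they attributed this to the ripples of the response. To our knowledge, it has not been established which methods are free of such artifacts for all spectra, whether any such method exists, or what it would cost.

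This work answers these questions for the ensemble-averaged fluctuation function of quadratic, scale-covariant methods, in the continuous time setting of Ref.~\cite{CK}. We characterize the methods that never add a crossover (Theorem~\ref{th:crit}) and show that the DMA and the DFA are not among them (Theorem~\ref{th:fail}). Two reweightings repair the defect at every order (Theorem~\ref{th:two}). The main results concern the price of the repair. Tails at least as wide as a Gaussian are unavoidable, and among high-pass methods the Gaussian-weighted DFA is exactly optimal (Theorem~\ref{th:gauss}). For finite windows we find, up to absolute constants, the trade-off between window length, detrending order and the number of crossovers that can be trusted (Theorem~\ref{th:window}).

The basic tool is Schoenberg's theory of variation-diminishing convolutions \cite{Schoenberg,Karlin}. Selecting a smoother by requiring that it create no features is an idea from mode counting \cite{Silverman} and scale-space theory \cite{Babaud,Lindeberg}. Lemma~\ref{lem:suff} is a form of the known shape preservation of normalized totally positive kernels \cite{Karlin,Carnicer,Karp}, so Theorem~\ref{th:crit} is close to classical results. Exponentially weighted polynomial fitting is also classical \cite{Brown}, and exponential weights were tested in the DMA in Ref.~\cite{Xu2005}. What differs in the present problem is that total positivity is required in the logarithm of the frequency, whereas the window is constrained in time. Theorems~\ref{th:gauss} and \ref{th:window} quantify the conflict between these two requirements.

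Section II introduces the methods, the crossover count and the classical facts that we use. Section III derives the five results, with the longer proofs placed in the Appendixes. Section IV summarizes them.

\section{Detrending algorithms and crossovers}

Let $y$ be the integrated record, and let $S(\omega)$ be the one-sided power spectral density of the record. At scale $n$, the DMA$_m$ and the DFA$_m$ fit a polynomial of degree $m$ to $y$ in a window of length $n$. The DMA keeps the residual at one point of the window, and the DFA keeps the mean square residual over the window. In both cases the ensemble-averaged squared fluctuation is \cite{CK,Kiyono2015}
\begin{equation}
\sigma^2(n)=\int_0^\infty R(n\omega)\,\frac{S(\omega)}{\omega^2}\,d\omega .
\label{eq:sigma}
\end{equation}
The single-frequency response function of Ref.~\cite{CK} is $A^2R(2\pi fn)/(8\pi^2f^2)$.

By a \emph{method} we mean Eq.~(\ref{eq:sigma}) with a \emph{response}
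\begin{equation}
R(x)=\int\cos(x\tau)\,L(d\tau)\ge 0,\qquad R(x)\sim c\,x^{2M}\quad(x\to0),
\end{equation}
where $c>0$, $M\ge1$ is an integer, and $L$ is a finite symmetric signed measure. The measure $L$ gives the weight with which the lag $n\tau$ enters the fluctuation function. The method has a \emph{finite window} if $L$ is supported in $[-1,1]$. It is \emph{high-pass} if $R$ has a positive limit $R_\infty$ at infinity. A spectrum $S=\omega^{1-2\alpha_0}$ with $0<\alpha_0<M$ gives $\sigma\propto n^{\alpha_0}$, and $M$ is called the \emph{upper limit}. The \emph{cutoff} is
\begin{equation}
x_c=\left(\sup R/c\right)^{1/(2M)} .
\end{equation}
Thus $x_c/n$ is the angular frequency at which the low-frequency asymptote reaches the maximum of the response. For an increasing response, $x_c/2\pi$ is the constant $f_c$ as defined in Ref.~\cite{CK}.

Let $P_k$ be the Legendre polynomials, let $j_k$ be the spherical Bessel functions, and put $\hat K(x)=\int K(\tau)e^{-ix\tau}d\tau$. Expanding the least-squares fit in the $P_k$ gives $R=|1-\hat K|^2$ for the DMA, with
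\begin{align}
K(\tau)&=\sum_{k=0}^m(2k+1)P_k(0)P_k(2\tau),\quad |\tau|\le\tfrac12 &&\text{(centered, $m$ even)},\label{eq:Kc}\\
K(\tau)&=\sum_{k=0}^m(2k+1)P_k(1-2\tau),\quad 0\le\tau\le1 &&\text{(backward)},\label{eq:Kb}
\end{align}
and it gives
\begin{equation}
R(x)=1-\sum_{k=0}^m(2k+1)\,j_k(x/2)^2\qquad\text{(DFA)}.
\label{eq:RDFA}
\end{equation}
These are high-pass methods with finite windows. Their upper limits are $m+2$, $m+1$ and $m+1$, respectively, because $P_{m+2}(0)\ne0$ for even $m$ and $P_{m+1}(1)\neq0$.

\subsection{Counting crossovers}

Put $t=\ln n$, $s=-\ln\omega$, $\kappa(t)=R(e^t)$ and $G(s)=e^sS(e^{-s})$. Equation~(\ref{eq:sigma}) becomes a convolution,
\begin{equation}
U(t):=\sigma^2(e^t)=(\kappa*G)(t).
\end{equation}
The local exponent of the spectrum and the local slope of the plot are
\begin{equation}
a(s)=\frac{G'}{2G}=\frac12\left(1-\frac{d\ln S}{d\ln\omega}\right),\qquad
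\alpha(t)=\frac{U'}{2U}=\frac{\kappa*(aG)}{\kappa*G}.
\label{eq:slope}
\end{equation}
A spectrum is \emph{admissible} if $G$ is positive and continuous, $a$ is bounded and piecewise continuous (right-continuous at jumps), and $U$ is finite. Since $\ln G$ is then Lipschitz, $U$ is continuously differentiable and Eq.~(\ref{eq:slope}) holds.

For a real function $f$, let $Z(f)$ be its number of sign changes. Let $\CC(f)$ be the supremum of those $k$ for which there are points $t_0<\dots<t_k$ whose $k$ increments $f(t_i)-f(t_{i-1})$ are nonzero and alternate in sign. So $\CC(f)$ counts the monotone pieces of $f$, and $\CC(f)=1+Z(f')$ for a nonconstant $C^1$ function. Both counts are lower semicontinuous under pointwise limits.

We call $\CC(a)$ and $\CC(\alpha)$ the numbers of \emph{crossovers} of the spectrum and of the plot. They count the convex and concave arcs of the two log-log graphs. A power law has no crossover. A Lorentzian, a broken power law and a sum of two power laws have one. Successive bends in the same direction count as one.

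A method is \emph{$r$-faithful} if
\begin{equation}
\CC(\alpha)\le\CC(a)
\label{eq:faith}
\end{equation}
for every admissible spectrum with $\CC(a)\le r$. It is \emph{faithful} if it is $r$-faithful for every $r$. Our impossibility results need only a weaker property. A method is \emph{locally $r$-faithful at} $\alpha_0\in(0,M)$ if, for some $\epsilon>0$, Eq.~(\ref{eq:faith}) holds for the admissible spectra with $\CC(a)\le r$ and $\sup|a-\alpha_0|<\epsilon$.

\subsection{Total positivity}

A function $\kappa$ is $\PF_k$ if $\det[\kappa(t_i-s_j)]_{i,j=1}^l\ge0$ for all $l\le k$ and all increasing sequences $(t_i)$, $(s_j)$. It is $\PF_\infty$ if this holds for every $k$. Multiplication by an exponential preserves these classes. The indicator of a half-line is $\PF_\infty$. Convergent convolutions preserve $\PF_k$, by the composition formula
\begin{equation}
\det\Big[\int f_ig_j\Big]_{i,j=1}^l=\int_{s_1<\dots<s_l}\det[f_i(s_p)]\,\det[g_j(s_p)]\,ds .
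\label{eq:comp}
\end{equation}
The Laguerre--P\'olya class consists of the entire functions
\begin{equation}
Cz^{\nu}e^{-\gamma z^2+\delta z}\prod_j(1-z/z_j)e^{z/z_j},
\end{equation}
with $\gamma\ge0$, real $C$, $\delta$, $z_j$, an integer $\nu\ge0$, and $\sum z_j^{-2}<\infty$. It is closed under products and real affine changes of variable, and it contains $1/\Gamma(z)$. We use three classical facts.

\begin{description}
\item[(S)] \cite{Schoenberg} For a continuous probability density $\kappa_0$, the following are equivalent: $Z(\kappa_0*\psi)\le Z(\psi)$ for all bounded continuous $\psi$; $\kappa_0$ is $\PF_\infty$; the two-sided Laplace transform of $\kappa_0$ converges in a strip around the imaginary axis and is there the reciprocal of a Laguerre--P\'olya function.
\item[(P)] \cite{Karlin} Let $f_1,\dots,f_k$ be smooth on an interval, with positive Wronskians $W(f_1,\dots,f_l)$ for all $l\le k$. Then $\det[f_i(t_j)]>0$ for $t_1<\dots<t_k$, and no nontrivial combination of the $f_i$ has $k$ zeros.
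\item[(GK)] \cite{GK} If no linear combination of $f_1,\dots,f_k$ has more than $k-1$ sign changes, then the determinants $\det[f_i(t_j)]$ with $t_1<\dots<t_k$ do not take both signs.
\end{description}

\section{Analytical derivation of the crossover properties}

\subsection{Frequency response criterion}

The Mellin transform $\tilde R(z)=\int_0^\infty R(x)x^{-z-1}dx$ converges for $0<\mathrm{Re}\,z<2M$.

\begin{theorem}\label{th:crit}
If $\kappa(t)=R(e^t)$ is $\PF_{r+1}$, the method is $r$-faithful. Moreover, the following are equivalent:

(i) the method is faithful;

(ii) at some $\alpha_0\in(0,M)$ it is locally $r$-faithful for every $r$;

(iii) $\kappa$ is $\PF_\infty$;

(iv) $1/\tilde R$ extends to a function of the Laguerre--P\'olya class.
\end{theorem}

The map from $a$ to $\alpha$ is nonlinear, so (S) does not apply directly. Two lemmas make the connection. The first is proved in Appendix~\ref{app:suff}.

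\begin{lemma}\label{lem:suff}
Let $\kappa$ be a bounded measurable $\PF_{k+1}$ function with $0<\int e^{-bt}\kappa(t)\,dt<\infty$ for some real $b$. Let $G$ be admissible for this kernel, with $\CC(a)\le k$. Then $\CC(\alpha)\le\CC(a)$.
\end{lemma}

\begin{lemma}\label{lem:nec}
Fix a method and $\alpha_0\in(0,M)$, and put $\kappa_0(t)=e^{-2\alpha_0t}\kappa(t)/\tilde R(2\alpha_0)$. Let $\psi$ be either a continuous function of compact support with $Z(\psi)\le k-1$, or a combination of $k$ point masses. Suppose that $Z(\kappa_0*\psi)\ge J$ for an integer $J\ge1$. Then for every $\epsilon>0$ there is an admissible spectrum with $\sup|a-\alpha_0|<\epsilon$, $\CC(a)\le k$ and $\CC(\alpha)\ge J+1$.
\end{lemma}

\begin{proof}
Point masses can be replaced by narrow disjoint bumps, because $\kappa_0$ is continuous and strict signs at finitely many points persist. So let $\psi$ be continuous. Put $A(s)=\int_{-\infty}^s\psi$ and
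\[
G_\eta(s)=\exp\Big(2\alpha_0s+2\eta\int_0^sA\Big).
\]
Then $a_\eta=\alpha_0+\eta A$ has at most $k$ crossovers. Since $\kappa(t)\le C\min(1,e^{2Mt})$, this spectrum is admissible for small $\eta$. Dominated convergence in Eq.~(\ref{eq:slope}) gives
\[
(\alpha_\eta-\alpha_0)/\eta\longrightarrow\kappa_0*A\qquad(\eta\to0)
\]
pointwise. The limit has derivative $\kappa_0*\psi$, so it has at least $J+1$ monotone pieces. The same then holds for $\alpha_\eta$ when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Lemma~\ref{lem:suff} gives the first assertion and (iii)$\Rightarrow$(i). The implication (i)$\Rightarrow$(ii) is trivial. Under (ii), Lemma~\ref{lem:nec} gives $Z(\kappa_0*\psi)\le Z(\psi)$ for continuous $\psi$ of compact support. Multiplication by a nonnegative cutoff adds no sign change, so lower semicontinuity extends the inequality to all bounded continuous $\psi$. By (S), (iii) follows. The Laplace transform of $\kappa_0$ is $\tilde R(z+2\alpha_0)/\tilde R(2\alpha_0)$, so (S) also gives (iii)$\Leftrightarrow$(iv).
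\end{proof}

\subsection{Spurious crossovers of the DMA and the DFA}

Part (b) of the next theorem concerns the band-limited power law used in the asymptotic analysis of Ref.~\cite{CK}. It shows that, for this model, the slope oscillations of the DMA can persist at all scales.

\begin{theorem}\label{th:fail}
(a) Consider the centered DMA, the backward DMA or the DFA, of any order. For every $\alpha_0\in(0,M)$, $\epsilon>0$ and integer $J$, there is an admissible spectrum with $\sup|a-\alpha_0|<\epsilon$ and at most two crossovers whose plot has more than $J$ crossovers.

(b) Let $S(\omega)=\omega^{1-2\alpha_0}$ for $\omega<\omega_0$ and $S(\omega)=0$ otherwise, with $0<\alpha_0<M$. The plot of the centered DMA$_m$ has infinitely many crossovers if
\[
\alpha_0<\frac{(m+1)!!}{m!!},
\]
and finitely many if the reverse strict inequality holds. The plot of the DFA$_m$ has finitely many. The plot of a faithful method has at most one.
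\end{theorem}

In particular, the centered DMA of every order has infinitely many crossovers throughout the range $0<\alpha_0<1$.

\begin{proof}
For Eq.~(\ref{eq:Kc}), the Christoffel--Darboux formula gives $K(\frac12)=(m+1)P_m(0)$, whose modulus is $(m+1)!!/m!!$. Integration by parts gives $\hat K=O(1/x)$ and $\hat K'(x)=K(\frac12)\cos(x/2)/x+O(x^{-2})$. Hence
\begin{equation}
xR'(x)=-2K(\tfrac12)\cos(x/2)+O(1/x).
\label{eq:ripple}
\end{equation}
For Eq.~(\ref{eq:Kb}), we have $K(1)=(-1)^m(m+1)$ and $R(x)=1-2K(1)\sin x/x+O(x^{-2})$. For Eq.~(\ref{eq:RDFA}), the recurrence $(2k+1)j_k'=kj_{k-1}-(k+1)j_{k+1}$ makes the differentiated sum telescope:
\begin{equation}
R'(x)=(m+1)\,j_m(x/2)\,j_{m+1}(x/2).
\label{eq:rippleDFA}
\end{equation}
In all three cases $R'$ changes sign infinitely often.

(a) For $h$ close enough to $1$, the function $R(hx)-R(x)$ has at least $J$ sign changes. Up to a positive factor it equals $\kappa_0*\psi$, where $\psi$ is a combination of two point masses. Lemma~\ref{lem:nec} applies with $k=2$.

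(b) Put $X=n\omega_0$ and $I(X)=\int_0^XR(x)x^{-2\alpha_0-1}dx$. Then $\sigma^2=n^{2\alpha_0}I(X)$, and
\[
\Delta(X):=\alpha-\alpha_0=\frac{R(X)X^{-2\alpha_0}}{2I(X)},\qquad
\frac{X\Delta'}{\Delta}=\frac{XR'}{R}-2\alpha_0-2\Delta .
\]
As $X\to\infty$, $R\to1$ and $\Delta\to0$. By Eq.~(\ref{eq:ripple}), $\Delta'$ changes sign infinitely often for the DMA when $\alpha_0<|K(\frac12)|$, and it is eventually negative when $\alpha_0>|K(\frac12)|$. For the DFA it is eventually negative, since Eq.~(\ref{eq:rippleDFA}) gives $XR'\to0$. In the last two cases $\Delta'$ has finitely many zeros, because $\Delta$ is nonconstant and analytic on $[0,\infty)$.

Finally, replace the sharp cutoff by a continuous power-law continuation with exponent $a=b$ for $\omega>\omega_0$. This spectrum is admissible and has one crossover. As $b\to\infty$, both $U$ and $U'$ converge pointwise to those of the band-limited spectrum. Lower semicontinuity gives the assertion on faithful methods.
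\end{proof}

\subsection{Faithful methods of every order}

Let $M=m+1$. In the \emph{exponential DMA}, a polynomial of degree $m$ is fitted to $y(t-n\tau)$, $\tau\ge0$, with weight $e^{-\tau}$, and the residual at $\tau=0$ is kept. Expansion in Laguerre polynomials gives
\[
\hat K=\sum_{k\le m}\frac{(ix)^k}{(1+ix)^{k+1}}=1-\Big(\frac{ix}{1+ix}\Big)^M .
\]
This amounts to subtracting an exponential moving average $M$ times in succession. In the \emph{Gaussian DFA}, the fit uses the standard normal density in $\tau$ as weight, and the weighted mean square residual is kept. The coefficient of $e^{ix\tau}$ on the $k$th orthonormal Hermite polynomial is $(ix)^ke^{-x^2/2}/\sqrt{k!}$. The two responses are therefore
\begin{equation}
R^{\rm E}_M(x)=\Big(\frac{x^2}{1+x^2}\Big)^M,\qquad
R^{\rm G}_M(x)=1-e^{-x^2}\sum_{k=0}^{M-1}\frac{x^{2k}}{k!}.
\label{eq:two}
\end{equation}
A centered version is obtained by subtracting $j$ times the moving average with weight $e^{-|\tau|}/2$. Its response is $R^{\rm E}_{2j}$.

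\begin{theorem}\label{th:two}
(a) Both families in Eq.~(\ref{eq:two}) are faithful. Within either family, for a spectrum that is admissible at upper limit $M$,
\begin{equation}
\CC(\alpha_M)\le\CC(\alpha_{M+1})\le\CC(a),\qquad
\alpha_M=M\Big(1-\frac{\sigma_{M+1}^2}{\sigma_M^2}\Big).
\label{eq:persist}
\end{equation}

(b) Let a stationary discrete-time record have spectral density $S(\omega)$, $0<\omega<\pi$. For $|\lambda|<1$, start from the cumulative sum $y_0$ and define the stationary series
\[
y_j(i)=\lambda\,y_j(i-1)+\tfrac{1+\lambda}{2}\,[y_{j-1}(i)-y_{j-1}(i-1)],\qquad j\ge1 .
\]
Put $n=(1+\lambda)/[2(1-\lambda)]$ and $\sigma_M^2(n)=\mathrm{Var}\,y_M$. Then (a) holds exactly, provided that admissibility and the exponent $a$ refer to $S$ as a function of $\nu=2\tan(\omega/2)$.
\end{theorem}

\begin{proof}
(a) The Mellin transforms are
\begin{equation}
\tilde R^{\rm E}_M(z)=\frac{\Gamma(M-z/2)\,\Gamma(z/2)}{2\,\Gamma(M)},\qquad
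\tilde R^{\rm G}_M(z)=\frac{\Gamma(M-z/2)}{z\,\Gamma(M)} .
\label{eq:mellin}
\end{equation}
Their reciprocals are in the Laguerre--P\'olya class, so Theorem~\ref{th:crit} applies. In both families, differentiation gives $\kappa_{M+1}=\kappa_M-\kappa_M'/(2M)$. Convolving with $G$ yields the identity in Eq.~(\ref{eq:persist}). Since $\kappa_M$ is bounded, the same relation gives $\kappa_M=E*\kappa_{M+1}$ with $E(t)=2Me^{2Mt}\mathbf 1_{t\le0}$. Hence $U_M=E*U_{M+1}$. The kernel $E$ is $\PF_\infty$, and Lemma~\ref{lem:suff}, with $U_{M+1}$ in place of $G$, gives the first inequality.

(b) One step of the recursion has squared gain
\[
\frac{(1+\lambda)^2\sin^2(\omega/2)}{(1-\lambda)^2\cos^2(\omega/2)+(1+\lambda)^2\sin^2(\omega/2)}=R_1^{\rm E}(n\nu).
\]
Moreover $d\omega/[4\sin^2(\omega/2)]=d\nu/\nu^2$. Thus $\sigma_M^2(n)=\int_0^\infty R^{\rm E}_M(n\nu)\,S\,\nu^{-2}d\nu$, which is Eq.~(\ref{eq:sigma}).
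\end{proof}

Raising the order can thus reveal crossovers, but it never lowers their number and never exceeds the true one. As an example, take the fractionally integrated noise $S=[2\sin(\omega/2)]^{-\beta}$ with $|\beta|<1$. Its exponent $a=\frac12[1+\beta/(1+\nu^2/4)]$ is monotone, so the local slope of the discrete algorithm is monotone down to the smallest scales.

\subsection{Optimality of the Gaussian window}

Neither family has a finite window. To measure how far the weights extend, define the \emph{Gaussian width}
\begin{equation}
w=\inf\Big\{v>0:\ \int e^{\tau^2/(4v^2)}\,|L|(d\tau)<\infty\Big\}\in[0,\infty].
\end{equation}
A finite window has $w=0$. For the Gaussian DFA, $L$ is a point mass at the origin plus a polynomial times $e^{-\tau^2/4}$, so $w=1$. The product $w\,x_c$ does not depend on the unit of scale.

\begin{theorem}\label{th:gauss}
Every faithful method has $w>0$. In particular, no method with a finite window is faithful. Every faithful high-pass method with upper limit $M$ satisfies
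\begin{equation}
w\,x_c\ge (M!)^{1/(2M)} .
\label{eq:uncert}
\end{equation}
Equality holds if and only if $R(x)=C\,R^{\rm G}_M(bx)$ for some $C,b>0$.
\end{theorem}

\begin{proof}
We may assume $w<\infty$. Then $R(x)=\sum_{j\ge M}c_jx^{2j}$ is entire, with $c_M=c$. For each $v>w$,
\[
|c_j|\le\frac{1}{(2j)!}\int\tau^{2j}\,|L|(d\tau)\le C_v\frac{(4v^2)^jj!}{(2j)!},
\]
and therefore
\begin{equation}
\limsup_{j\to\infty}\,(j!\,|c_j|)^{1/j}\le w^2 .
\label{eq:coef}
\end{equation}
Split the Mellin integral at $x=1$. This continues $\tilde R$ to $\mathrm{Re}\,z>0$, where its only singularities are the simple poles $c_j/(2j-z)$. By Theorem~\ref{th:crit}, $1/\tilde R$ is in the Laguerre--P\'olya class. Its positive zeros are thus simple, and they are the points $2j$ with $c_j\neq0$.

Let $\mathcal G=\{k\ge1:c_{M+k}=0\}$. Its complement is infinite, since $R$ is bounded and so is not a polynomial. Define
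\[
\phi(\zeta)=\frac{\tilde R(2M+2\zeta)}{\Gamma(-\zeta)} .
\]
Comparing residues gives $\phi(d)=\frac12(-1)^dd!\,c_{M+d}$ for integers $d\ge0$. Comparing the product expansions of $1/\tilde R$ and $1/\Gamma$ gives
\begin{equation}
\frac{\phi(\zeta)}{\phi(0)}=e^{\Lambda(\zeta)}\prod_{k\in\mathcal G}\Big(1-\frac\zeta k\Big)e^{\zeta/k},\qquad
\Lambda(\zeta)=\gamma\zeta^2+\delta\zeta+\sum_j\Big[\frac{\zeta}{\beta_j}-\ln\Big(1+\frac{\zeta}{\beta_j}\Big)\Big].
\label{eq:phi}
\end{equation}
Here $\gamma\ge0$, and the numbers $\beta_j\ge M$ correspond to the nonpositive zeros of $1/\tilde R$. The function $\Lambda$ is convex, so $\ell=\lim_{\zeta\to\infty}\Lambda(\zeta)/\zeta$ exists in $(-\infty,\infty]$.

Put $\mu=\sum_{k\in\mathcal G}1/k\in[0,\infty]$. Appendix~\ref{app:gaps} shows that
\begin{equation}
\liminf_{d\to\infty,\ d\notin\mathcal G}\ \frac1d\sum_{k\in\mathcal G}\Big[\ln\Big|1-\frac dk\Big|+\frac dk\Big]\ge\mu ,
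\label{eq:gaps}
\end{equation}
where $d$ runs through integers. Equations~(\ref{eq:coef})--(\ref{eq:gaps}) give
\begin{equation}
\ell+\mu\le\ln w^2 .
\label{eq:lmu}
\end{equation}
The left side exceeds $-\infty$, so $w>0$. Also, $\ell$ and $\mu$ are both finite.

Now let the method be high-pass. Then $\tilde R(z)\sim R_\infty/z$ as $z\downarrow0$, so exactly one $\beta_j$ equals $M$. The function $\Lambda_1(\zeta)=\Lambda(\zeta)+\ln(1+\zeta/M)$ is therefore analytic and convex on an open interval containing $[-M,\infty)$. It satisfies $\Lambda_1(0)=0$ and $\Lambda_1'\le\ell$. Hence $\Lambda_1(-M)\ge-M\ell$, with equality only if $\Lambda_1$ is linear. Multiply Eq.~(\ref{eq:phi}) by $1+\zeta/M$ and let $\zeta\downarrow-M$. Using Eq.~(\ref{eq:lmu}), we obtain
\[
\frac{R_\infty}{c\,M!}=e^{\Lambda_1(-M)-M\mu}\prod_{k\in\mathcal G}\Big(1+\frac Mk\Big)\ge e^{-M(\ell+\mu)}\ge w^{-2M}.
\]
Since $x_c^{2M}\ge R_\infty/c$, this proves Eq.~(\ref{eq:uncert}).

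Equality forces $\mathcal G$ to be empty and $\Lambda_1$ to be linear. Then $\tilde R(z)$ is a constant times $b^z\Gamma(M-z/2)/z$ for some $b>0$, and Eq.~(\ref{eq:mellin}) identifies $R$. Conversely, $R^{\rm G}_M$ has $w=1$, $c=1/M!$ and supremum $1$.
\end{proof}

\subsection{Cost of a finite window}

Theorem~\ref{th:gauss} leaves open whether a finite window can be trusted up to a prescribed number of crossovers. It can, and the cost is determined up to absolute constants.

\begin{theorem}\label{th:window}
Let $M,r\ge1$ be integers.

(a) A method with a finite window and upper limit $M$ that is locally $r$-faithful at some $\alpha_0\in(0,M)$ has
\[
x_c\ge\tfrac18\sqrt{M(M+r)} .
\]

(b) There is a real weight $K\in L^2[0,1]$ such that the weighted backward DMA, with residual $y(t)-\int_0^1K(\tau)\,y(t-n\tau)\,d\tau$, is high-pass, has upper limit $M$, is $r$-faithful, and has
\[
x_c\le100\sqrt{M(M+r)} .
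\]
\end{theorem}

The proofs are in Appendixes~\ref{app:lower} and \ref{app:upper}. The lower bound comes from showing that faithfulness forces $R(x)/x^{2M}$ to be monotone of high order, which a band-limited function can achieve only by decaying slowly. The upper bound comes from a band-limited correction of $(1+x^2)^{-q}$, small enough to leave the relevant Wronskians positive.

At order $M$, faithfulness up to $M$ crossovers thus costs only a constant factor in window length, for a given cutoff frequency. Beyond that, the window must grow as the square root of the number of crossovers.

\section{Conclusion}

For ensemble-averaged, quadratic, scale-covariant methods in continuous time, with crossovers counted as convex and concave arcs, we have proved the following:

\begin{itemize}
\item A method never adds crossovers if and only if its response is totally positive in the logarithm of the frequency.
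\item At every order, the DMA and the DFA can turn two spectral crossovers into arbitrarily many.
\item The exponential DMA and the Gaussian DFA never add crossovers. The former has an exact discrete-time version.
\item Every faithful method has tails at least as wide as some Gaussian. Among faithful high-pass methods with given upper limit, the response of the Gaussian DFA is the unique minimizer of $w\,x_c$, up to scale and normalization.
\item With a finite window, the smallest cutoff compatible with faithfulness up to $r$ crossovers is of exact order $\sqrt{M(M+r)}$.
\end{itemize}

These results concern the number of crossovers and not their size or position. The spurious ones of Theorem~\ref{th:fail} may be weak, and sampling noise in a finite record adds bends that are not treated here. The constants in Theorem~\ref{th:window} have not been optimized. Within these limits, the recursion of Theorem~\ref{th:two} is a simple replacement for the DMA whose crossover count is a guaranteed lower bound on that of the spectrum.

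\appendix

\section{Proof of Lemma~\ref{lem:suff}}\label{app:suff}

We may take $k=\CC(a)$. If $k=0$, then $\alpha$ is constant by Eq.~(\ref{eq:slope}). If $k\ge1$, write
\[
a=\text{const}\pm\sum_{j=1}^k(-1)^jA_j,\qquad A_j(s)=\mu_j((-\infty,s]),
\]
where the $\mu_j$ are finite, nonzero, positive measures carried by disjoint intervals $I_1<\dots<I_k$. Put $A_0=1$. For $l\le k$ and $s_0<\dots<s_l$, subtracting consecutive rows gives
\begin{equation}
\det[A_j(s_q)]_{q,j=0}^l=\prod_{j=1}^l\mu_j((s_{j-1},s_j]).
\label{eq:detA}
\end{equation}
Indeed, the determinant is the integral of $\det[\mathbf 1(s_{q-1}<z_j\le s_q)]_{q,j=1}^l$ against $\mu_1(dz_1)\cdots\mu_l(dz_l)$, and for $z_1<\dots<z_l$ only the diagonal term survives. The right side of Eq.~(\ref{eq:detA}) is nonnegative, and it is positive on a set of positive Lebesgue measure.

Let $g_\epsilon$ be the centered normal density of variance $\epsilon$, and put $U_j=g_\epsilon*\kappa*(GA_j)$. All the integrals below converge absolutely, because the $A_j$ are bounded and $U(t)\le Ce^{C|t|}$. Applying Eq.~(\ref{eq:comp}) twice gives
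\[
W(U_0,\dots,U_l)(t)=\iint\det[\partial_t^ig_\epsilon(t-y_p)]\,\det[\kappa(y_p-s_q)]\,\det[A_j(s_q)]\prod_qG(s_q)\,ds\,dy ,
\]
where $y$ and $s$ run over increasing $(l+1)$-tuples.

The first determinant is a positive multiple of $\prod_pg_\epsilon(t-y_p)\prod_{p<p'}(y_{p'}-y_p)$, so it is positive. The second is nonnegative. For fixed $s$ it is not zero for almost every $y$, because distinct translates of $\kappa$ are linearly independent, as the Fourier transform of $e^{-bt}\kappa$ shows. Hence $W(U_0,\dots,U_l)>0$ for all $l\le k$.

The functions $f_j=(U_j/U_0)'$ satisfy
\[
W(f_1,\dots,f_l)=U_0^{-l-1}\,W(U_0,\dots,U_l)>0 .
\]
The smoothed slope $\alpha_\epsilon=U_0'/(2U_0)$ has derivative $\pm\sum_j(-1)^jf_j$. By (P), this derivative has at most $k-1$ zeros, so $\CC(\alpha_\epsilon)\le k$. Finally $\alpha_\epsilon=(g_\epsilon*U')/(2g_\epsilon*U)\to\alpha$ pointwise as $\epsilon\to0$. \qed

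\section{Derivation of Eq.~(\ref{eq:gaps})}\label{app:gaps}

Split the sum into three ranges.

For $k\le d/2$ the logarithm is nonnegative. These terms contribute at least $d\sum_{k\in\mathcal G,\,k\le d/2}1/k$.

For $k>2d$ each term is at least $-d^2/k^2$. Their total is at least $-d/2$, and it is $o(d)$ if $\mu<\infty$.

Let $N\le2d$ be the number of $k\in\mathcal G$ with $d/2<k\le2d$, and suppose $N\ge1$. For these $k$ we have $|1-d/k|\ge|k-d|/(2d)$. The positive integer $|k-d|$ takes each value at most twice. The contribution of these terms is therefore at least
\[
-2\sum_{j=1}^N\ln\frac{2d}{j}\ge-2N\ln\frac{2ed}{N}.
\]
This bound is always $O(d)$. It is $o(d)$ if $\mu<\infty$, since then $N/(2d)\le\sum_{k\in\mathcal G,\,k>d/2}1/k\to0$.

Dividing by $d$ proves Eq.~(\ref{eq:gaps}), both for finite and for infinite $\mu$. \qed

\section{Proof of Theorem~\ref{th:window}(a)}\label{app:lower}

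We use Bernstein's inequality \cite{Boas}: an entire function $f$ of exponential type at most $1$ that is bounded on the real axis satisfies $|f^{(k)}(0)|\le\sup_{\mathbb R}|f|$. A finite window makes $R$ such a function. Hence $c\le\sup R/(2M)!$, and $x_c\ge2M/e$. If $r\le10M$, this gives
\[
x_c^2\ge\frac{4}{11e^2}\,M(M+r)>\frac{M(M+r)}{64}.
\]
From now on let $r>10M$. Write
\[
R(x)=c\,x^{2M}H(x^2),\qquad H(u)=1+\sum_{j\ge1}b_ju^j .
\]
Since $H(u)\to0$ as $u\to\infty$, infinitely many $b_j$ are nonzero. Let $d_0=0$, and let $d_1<d_2<\cdots$ be the indices of the nonzero $b_j$, so that $d_i\ge i$. With $\theta=u\,d/du$, put
\[
F_p=\prod_{i=1}^p(1-\theta/d_i)\,H,\qquad F_0=H .
\]

\paragraph{Monotonicity.} We claim that $F_p$ decreases from $1$ to $0$ on $[0,\infty)$ for every $p\le r-2$.

By Lemma~\ref{lem:nec}, a combination of $p+2\le r$ dilates of $H$ has at most $p+1$ sign changes on $(0,\infty)$. Fix distinct positive numbers $y_0,\dots,y_p$. The matrix $[y_l^{d_j}]_{l,j=0}^p$ is invertible, so for each $i\le p$ there are weights $e_l$ with $\sum_le_ly_l^{d_j}=\delta_{ij}$ for $j\le p$. Then, with $b_0=1$,
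\[
\frac{1}{b_{d_i}\eta^{d_i}}\sum_le_lH(\eta y_lu)\longrightarrow u^{d_i}\qquad(\eta\to0).
\]
The same $p+1$ dilates serve for all $i$. So every combination of $u^{d_0},\dots,u^{d_p},H$ has at most $p+1$ sign changes.

By (GK), after letting the nodes coalesce, the Wronskian of these functions does not take both signs. It is a positive multiple of $\prod_{i=0}^p(\theta-d_i)H$, which is a nonzero constant times $\theta F_p$. Thus $F_p$ is monotone, and $F_p(0)=1$.

The claim now holds for $p=0$. If it holds for $p-1$, then $F_{p-1}$ is bounded. Integrating the relation $F_p=(1-\theta/d_p)F_{p-1}$ from infinity gives
\begin{equation}
F_{p-1}(u)=d_p\int_1^\infty F_p(uv)\,v^{-d_p-1}dv .
\label{eq:pareto}
\end{equation}
Since $F_{p-1}\to0$, the limit of the monotone function $F_p$ must be $0$. This proves the claim.

\paragraph{A lower bound on $H$.} Let $V_i$ be independent and uniform on $(0,1)$. Iterating Eq.~(\ref{eq:pareto}) gives
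\[
H(u)=\mathbb E\,F_p\Big(u\prod_{i=1}^pV_i^{-1/d_i}\Big)\ge\mathbb E\,F_p(u/B),\qquad B=\prod_{i=1}^pV_i^{1/i}.
\]
The moments $\mathbb EB^z=\prod_{i\le p}i/(i+z)$ show that $\mathbb P(B>b)=(1-b)^p$. Therefore
\begin{equation}
H(u)\ge F_p(v)\,(1-u/v)^p\qquad(0\le u\le v).
\label{eq:Hlow}
\end{equation}
This is the type of bound that underlies Williamson's representation of multiply monotone functions \cite{Williamson}.

The function $H(x^2)$ has exponential type at most $1$ and lies between $0$ and $1$ on the real axis. Hence $|b_j|\le1/(2j)!$. The Taylor series of $F_p-1$ contains only the powers $j>d_p$, and for these
\[
\prod_{i=1}^p\Big|1-\frac j{d_i}\Big|\le\prod_{i=1}^p\Big(\frac ji-1\Big)=\binom{j-1}{p}\le2^{j-1}.
\]
Choose $v=(p+1)^2/e^2$. Using $(2j)!\ge(2j/e)^{2j}$, we obtain
\[
1-F_p(v)\le\frac12\sum_{j>p}\frac{(2v)^j}{(2j)!}\le\frac12\sum_{j>p}2^{-j}\le\frac12 .
\]

\paragraph{The cutoff.} Take $p=r-2$ and $u=vM/(M+p)$ in Eq.~(\ref{eq:Hlow}). Since $(1+M/p)^p\le e^M$,
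\[
x_c^{2M}=\sup_uu^MH(u)\ge\frac12\Big[\frac{vM}{e(M+p)}\Big]^M .
\]
As $r>10M$, we have $(r-1)/(M+r)\ge(10/11)^2$. Consequently
\[
x_c^2\ge\frac{(r-1)^2M}{2e^3(M+r)}\ge\frac{(10/11)^4}{2e^3}\,M(M+r)>\frac{M(M+r)}{64}. \qquad\qed
\]

\section{Proof of Theorem~\ref{th:window}(b)}\label{app:upper}

\paragraph{A band-limited profile.} Let $q=M+8r$, and put
\[
B(x)=\frac{\sin16x}{x\sinh16},\qquad
Q(y)=\sum_{j=q}^{2q-1}\binom{2q-1}{j}y^j(1-y)^{2q-1-j},\qquad
g(x)=\frac{1-Q(B(x))}{(1+x^2)^q}.
\]
The polynomial $1-Q(y)$ is divisible by $(1-y)^q$, and $B(\pm i)=1$. So $g$ is an even entire function of exponential type less than $32q$. We have the bounds
\begin{equation}
|Q(y)|\le(5|y|)^q\quad\big(|y|\le\tfrac14\big),\qquad
|B(x)|\le\frac{17\cosh8}{(1+|x|)\sinh16}\le\frac{1}{100(1+|x|)}\quad\big(|\mathrm{Im}\,x|\le\tfrac12\big).
\label{eq:QB}
\end{equation}
The first follows from $|Q(y)|\le[4|y|(1+|y|)]^q$. The second follows from $|\sin z|\le\min(1,|z|)\cosh(\mathrm{Im}\,z)$. Let $\chi(u)=Q(B(\sqrt u))$, which is entire in $u$.

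\paragraph{Total positivity.} For $X,Y>0$, consider the homogeneous kernel
\[
\mathcal K(X,Y)=(X+Y)^{-q}\,[1-\chi(X/Y)] .
\]
We show that
\begin{equation}
\det[\partial_X^i\partial_Y^j\mathcal K]_{i,j=0}^l>0\qquad(0\le l\le r).
\label{eq:wr}
\end{equation}
By homogeneity it suffices to work at a point $(u,1)$. The signs in Eq.~(\ref{eq:wr}) are unaffected by increasing changes of $X$ and $Y$, and by positive factors that depend on one variable only. Substitute
\[
X=\frac{u+\xi}{1-\xi},\qquad Y=\frac{1+u\zeta}{1-\zeta},\qquad\text{so that}\qquad
X+Y=\frac{(1+u)(1-\xi\zeta)}{(1-\xi)(1-\zeta)} .
\]
Up to such factors, the kernel becomes $(1-\xi\zeta)^{-q}-E(\xi,\zeta)$, where
\[
E=(1-\xi\zeta)^{-q}\chi(X/Y),\qquad
\frac XY-u=\frac{(1+u)\,[\xi-u\zeta+(u-1)\xi\zeta]}{(1-\xi)(1+u\zeta)} .
\]
Let $h=1/[8(1+u)^2]$, so that $h\le1/8$ and $uh\le1/32$. For complex $|\xi|,|\zeta|\le h$,
\[
\Big|\frac XY-u\Big|\le\frac{(1+u)^2h(1+h)}{(1-h)(1-uh)}<\frac14 .
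\]
Hence $X/Y$ has a square root $x$ with $|x-\sqrt u|\le\frac12$. It satisfies $|\mathrm{Im}\,x|\le\frac12$ and $1+|x|\ge\frac12\sqrt{1+u}$. Equation~(\ref{eq:QB}) now gives
\begin{equation}
|E|\le\Big(\frac{64}{63}\Big)^q\big(10\sqrt{1+u}\big)^{-q}\le\big(8\sqrt{1+u}\big)^{-q}.
\label{eq:E}
\end{equation}
By Cauchy's inequality, the Taylor coefficients of $E$ with $i,j\le r$ satisfy
\[
|E_{ij}|\le\big(8\sqrt{1+u}\big)^{-q}h^{-2r}=8^{2r-q}(1+u)^{4r-q/2}\le8^{-6r}.
\]
The coefficient matrix of $(1-\xi\zeta)^{-q}$ is diagonal, with entries $\binom{q+i-1}{i}\ge1$. Since $(r+1)8^{-6r}<1$, the difference of the two matrices is strictly diagonally dominant with positive diagonal. Its leading minors are positive, which proves Eq.~(\ref{eq:wr}).

Apply (P) in the variable $Y$. This gives $\det[\partial_X^i\mathcal K(X,Y_j)]_{i,j=0}^l>0$ for increasing $Y_j$ and all $l\le r$. These are Wronskians in $X$, so a second application of (P) gives $\det[\mathcal K(X_i,Y_j)]_{i,j=0}^l>0$ for increasing $X_i$. Setting $X=e^{2t}$ and $Y=e^{2s}$ shows that $e^{2Mt}g(e^t)$ is $\PF_{r+1}$.

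\paragraph{The response.} Define
\[
R(x)=\frac1I\int_0^{x/(32q)}y^{2M-1}g(y)\,dy,\qquad I=\int_0^\infty y^{2M-1}g(y)\,dy .
\]
This function is even, entire and of exponential type at most $1$. It increases from $0$ to $1$ on $[0,\infty)$, vanishes to order $2M$ at the origin, and satisfies $1-R=O(x^{-2})$. Up to a shift and a constant, $R(e^t)$ is the convolution of $e^{2Mt}g(e^t)$ with the indicator of a half-line. It is therefore $\PF_{r+1}$, and Lemma~\ref{lem:suff} gives $r$-faithfulness.

By Eq.~(\ref{eq:E}) at $\xi=\zeta=0$, we have $|\chi|\le8^{-q}$ on $[0,\infty)$. The beta integral then gives
\[
x_c^{2M}=(32q)^{2M}\,\frac{2MI}{g(0)}\le\frac{1.01\,(32q)^{2M}}{\binom{q-1}{M}}\le1.01\Big[\frac{1024\,q^2M}{q-1}\Big]^M .
\]
Since $9\le q\le8(M+r)$, it follows that $x_c^2<10^4M(M+r)$.

\paragraph{Realization as a moving average.} The last step is the standard spectral factorization \cite{Boas,Garnett}. The function $\frac12\ln R$ is nonpositive and square integrable on the real axis. So it is the boundary real part of a function $\Psi$ in the Hardy space $H^2$ of the lower half-plane, with $\mathrm{Re}\,\Psi\le0$. The outer function $F=e^\Psi$ satisfies $|F|^2=R$ on the axis and $|F-1|\le|\Psi|$. By the Paley--Wiener theorem, $F=1-\hat K$ with $K\in L^2(0,\infty)$. The weight $K$ is real because $R$ is even.

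The function $e^{-iz}R(z)$ is bounded in the lower half-plane. Since $F$ is outer, $e^{-iz}R/F$ belongs to the Smirnov class. Its boundary values $e^{-ix}\overline{F(x)}$ are bounded, so it is bounded. Therefore
\[
e^{-ix}\,\overline{\hat K(x)}=\int K(\tau)e^{-ix(1-\tau)}d\tau
\]
is the boundary value of a function in $H^2$. This means that $K(\tau)=0$ for $\tau>1$. The backward DMA with weight $K$ has response $|1-\hat K|^2=R$. \qed

\end{document}
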